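# Sharp dimension-free bounds for Goldstein stationarity in nonsmooth symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zou and Zhang [20] proved global convergence of a derivative-free modified Fletcher-Reeves (MFR) method for equations $F(x)=0$ with a symmetric Lipschitz Jacobian and a bounded level set. We ask what any method can achieve if symmetry is kept and smoothness is given up. Let $F$ be a 1-Lipschitz gradient map in arbitrary dimension with $\|F(x_0)\|\le1$, and let $\exp(-c/\sqrt\varepsilon)\le\delta\le\varepsilon\le c$ for a small absolute constant $c$. The worst-case number of values of $F$ needed to find a $(\delta,\varepsilon)$-Goldstein stationary point of $\frac12\|F\|^2$ has exact order $\delta^{-1}\varepsilon^{-2}$ for deterministic methods and, in expectation, $\delta^{-1}\varepsilon^{-3/2}$ for randomized methods. Both orders are attained with the Li-Fukushima difference quotient. Both lower bounds hold on $C^\infty$ systems with bounded level sets, and the second holds even if all derivatives are available.

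**Keywords.** Symmetric nonlinear equations; derivative-free method; Goldstein stationarity; lower bound.

**AMS subject classification.** 90C30, 90C60, 65K05.

## 1 Introduction

This paper is concerned with the system
$$F(x)=0,\qquad F=\nabla\varphi:R^n\to R^n,\tag{1.1}$$
where $F$ is Lipschitz continuous and the potential $\varphi$ is not available. A Lipschitz map has this form exactly when its Jacobian $J$ is symmetric almost everywhere. We write $f=\frac12\|F\|^2$.

For smooth $F$, symmetry gives $\nabla f=JF$. Li and Fukushima [11] therefore approximated $\nabla f$ by
$$g(x)=\frac{F(x+\alpha F(x))-F(x)}{\alpha},\tag{1.2}$$
which costs two evaluations in any dimension. Li and Wang [12] and Zou and Zhang [20] built MFR methods on (1.2). The theorem of [20] gives $\liminf\|\nabla f(x_k)\|=0$ when a level set is bounded and $J$ is Lipschitz near it. Complexity bounds for smooth systems can be found in [6, 15].

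Without smoothness, the usual target is the one introduced in [5, 17]. Let $\partial_\delta f(x)$ be the convex hull of the Clarke subgradients of $f$ at the points within distance $\delta$ of $x$. We call $x$ *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$. For a general Lipschitz objective, randomized methods find such a point with about $\delta^{-1}\varepsilon^{-3}$ gradients [17] or $O(n\delta^{-1}\varepsilon^{-3})$ values [10]. Kornowski [9] proved a lower bound of order $\delta^{-1}\varepsilon^{-3}$ for zero-respecting gradient methods. Deterministic methods admit no bound independent of $n$ [8].

Symmetry changes these conclusions. Normalize $F$ to be 1-Lipschitz with $\|F(x_0)\|\le1$, and suppose that
$$\exp(-c/\sqrt\varepsilon)\le\delta\le\varepsilon\le c,\tag{1.3}$$
where $c>0$ is a small absolute constant. We prove that the optimal dimension-free number of evaluations of $F$ is $\Theta(\delta^{-1}\varepsilon^{-2})$ for deterministic methods and $\Theta(\delta^{-1}\varepsilon^{-3/2})$ for randomized ones. The first lower bound covers the methods of [11, 12, 20] and every deterministic derivative-free modification of them.

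The two orders are attained by the following methods, in which
$$\alpha=\delta/128,\qquad\beta=\alpha/6,\qquad K=\lfloor\sqrt{128/\varepsilon}\rfloor .$$

**Algorithm 1.**

Step 0. Start from $x_0$ with $k:=0$.

Step 1. If $\|g(x_k)\|\le\varepsilon/2$, return $x_k$.

Step 2. Put $x_{k+1}=x_k-\beta g(x_k)$, increase $k$ by one and repeat Step 1.

**Algorithm 2.**

Step 0. Put $\bar x:=x_0$.

Step 1. Draw independent exponential variables $\theta_0,\dots,\theta_{K-1}$ of mean one. Put $z_{-1}=\bar x$, $d_{-1}=0$ and $k:=0$.

Step 2. Compute
$$y_k=z_{k-1}+\beta\theta_kd_{k-1},\quad g_k=g(y_k),\quad z_k=y_k-\beta g_k,\quad d_k=-g_k+d_{k-1}.$$

Step 3. If $\|d_k\|\le\varepsilon K/2$ and $k<K-1$, increase $k$ by one and repeat Step 2.

Step 4. If $\|d_k\|\le\varepsilon K/2$ and $\sum_i\theta_i\le2K$, return $\bar x$. Otherwise put $\bar x:=z_k$ if $\|F(z_k)\|\le2$ and $\bar x:=x_0$ if not, and go to Step 1.

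Exponentially distributed extrapolation comes from [4, 18]. Accelerated nonconvex rates under a Lipschitz Hessian are proved in [3, 7].

Our lower bounds use the chains and rotations of [1] and the flat regions of [14]. They place a quadratic chain inside each stage, as Zhou [19] does, and related monotone forcing terms occur in [9, 16]. Chewi, Bubeck and Salim [2] showed in one dimension that missing function values can separate deterministic from randomized methods. These constructions give hard objectives, whereas we need a hard objective of the special form $\frac12\|\nabla\varphi\|^2$. The main new tools for this are a chain that stays hidden at every smoothing scale, and a planar interpolation that delays each stage for about $1/\varepsilon$ queries.

Section 2 analyzes the two algorithms. Section 3 constructs the chain, and Section 4 proves the lower bounds.

## 2 Upper bounds

We work under the following assumption.

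**Assumption 1.** $F=\nabla\varphi$ is 1-Lipschitz on $R^n$ and $\|F(x_0)\|\le1$.

A Lipschitz constant $M$ and a residual bound $\Delta$ reduce to this case by scaling, with $\delta$ and $\varepsilon$ replaced by $M\delta/\Delta$ and $\varepsilon/(M\Delta)$.

The quotient (1.2) is close to the gradient of the scaled gap between $\varphi$ and its upper Moreau envelope,
$$f_\alpha(x)=\max_v\Big\{\frac{\varphi(x+\alpha v)-\varphi(x)}{\alpha}-\frac12\|v\|^2\Big\}.$$

**Lemma 2.1.** *Under Assumption 1, for $0<\alpha\le1/2$ the gradient of $f_\alpha$ is $3/\alpha$-Lipschitz, and*
$$\frac{f}{1+\alpha}\le f_\alpha\le\frac{f}{1-\alpha},\qquad\|\nabla f_\alpha(x)-g(x)\|\le2\alpha\|F(x)\|.$$

**Proof.** The quotient in the definition differs from $F(x)^Tv$ by at most $\alpha\|v\|^2/2$, which gives the bounds on $f_\alpha$. The maximand is strongly concave, and its maximizer satisfies $v(x)=F(x+\alpha v(x))$. Hence $v$ is 2-Lipschitz and $\|v-F\|\le\alpha\|v\|\le2\alpha\|F\|$. By Danskin's theorem,
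$$\nabla f_\alpha(x)=\frac{F(x+\alpha v(x))-F(x)}{\alpha}=\frac{v(x)-F(x)}{\alpha}.$$
The first expression is within $\|v-F\|$ of $g$, and the second is $3/\alpha$-Lipschitz. □

With $r=\nabla f_\alpha(x)-g(x)$ and $\beta=\alpha/6$, the lemma gives
$$f_\alpha(x-\beta g(x))\le f_\alpha(x)-\tfrac34\beta\|g(x)\|^2-\beta r^Tg(x).\tag{2.1}$$

**Lemma 2.2.** *Under Assumption 1, $\operatorname{dist}(g(x),\partial_\rho f(x))\le\rho$ for $\rho=\alpha\|F(x)\|$.*

**Proof.** Put $v=F(x)$ and $p_t=x+t\alpha v$, and let $u$ be a unit vector. Differentiating $\varphi(\cdot+\alpha v)-\varphi(\cdot)$ along $u$ gives
$$u^Tg(x)=\lim_{h\downarrow0}\int_0^1\frac{v^T(F(p_t+hu)-F(p_t))}{h}\,dt.$$
Since $\|v-F(p_t)\|\le\rho$ and the squared norm is convex, the integrand is at most $(f(p_t+hu)-f(p_t))/h+\rho$. Fatou's lemma yields
$$u^Tg(x)\le\max\{u^Tw:w\in\partial_\rho f(x)\}+\rho.$$
This holds for every $u$, and $\partial_\rho f(x)$ is compact and convex. □

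**Theorem 2.1.** *Under Assumption 1, for $0<\delta\le\varepsilon\le1$, Algorithm 1 returns a $(\delta,\varepsilon)$-stationary point after $O(\delta^{-1}\varepsilon^{-2})$ evaluations.*

**Proof.** We have $f_\alpha(x_0)\le1$. If $f_\alpha(x_k)\le1$, then $\|F(x_k)\|\le2$, so $\|r\|\le4\alpha\le\varepsilon/32$ in (2.1). Every step thus lowers $f_\alpha\ge0$ by at least $\beta\varepsilon^2/8$. Lemma 2.2 shows that the returned point is $(\delta,\varepsilon)$-stationary. □

**Theorem 2.2.** *Under the same hypotheses, Algorithm 2 returns a $(\delta,\varepsilon)$-stationary point after an expected number $O(\delta^{-1}\varepsilon^{-3/2})$ of evaluations.*

**Proof.** Consider one cycle, that is, one pass from Step 1 to Step 4. It starts with $\|F(\bar x)\|\le2$. If index $k$ is reached, then $y_k-\bar x=\beta d_{k-1}+\beta\sum_{i\le k}\theta_id_{i-1}$, and so
$$\|y_k-\bar x\|\le\frac{\delta}{12K}\Big(1+\sum_{i<K}\theta_i\Big).\tag{2.2}$$
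If the cycle returns, this is at most $\delta/4$. By Lemma 2.2, each $g_k$ is then within $3\alpha$ of $\partial_\delta f(\bar x)$. Their mean $-d_{K-1}/K$ has norm at most $\varepsilon/2$, so $\bar x$ is $(\delta,\varepsilon)$-stationary.

Let $\mathcal E_k=f_\alpha(z_k)+\beta\|d_k\|^2/2$ and $r_k=\nabla f_\alpha(y_k)-g_k$. Conditionally on $\theta_0,\dots,\theta_{k-1}$, integration by parts gives
$$\mathbb E f_\alpha(y_k)-f_\alpha(z_{k-1})=\beta\,\mathbb E\,\nabla f_\alpha(y_k)^Td_{k-1}.$$
Together with (2.1), this shows that
$$\mathbb E(\mathcal E_k-\mathcal E_{k-1})\le\beta\,\mathbb E\big(r_k^Td_{k-1}-r_k^Tg_k-\tfrac14\|g_k\|^2\big)\le\beta\,\mathbb E\big(\tfrac12\varepsilon K\|r_k\|+\|r_k\|^2\big).$$
The right side of (2.2) has $L^2$ norm at most $1/4$. Hence $r_k$, taken to be zero if $k$ is not reached, has $L^2$ norm at most $6\alpha$. Put $G=\beta\varepsilon^2K^2/8\ge\delta\varepsilon/192$. The expected increase of $\mathcal E$ over the cycle is at most
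$$\beta K(3\alpha\varepsilon K+36\alpha^2)\le G/4.$$

Let $\pi$ be the probability that the cycle returns. Since $\mathbb P(\sum\theta_i>2K)\le1/2$, the cycle ends with $\beta\|d_k\|^2/2>G$ with probability at least $1/2-\pi$. Resetting to $x_0$ can only lower $f_\alpha$. The expected change of $f_\alpha$ over the cycle is therefore at most $-G/4+G\pi$.

We sum over the cycles, using $f_\alpha\ge0$ and the fact that at most one cycle returns. The expected number of cycles is at most $4/G+4$, and each costs at most $2K+1$ evaluations. □

## 3 A multiscale chain function

If $\varphi(t,y)=t(R+h(y))$ with $R$ large, then $\|\nabla\varphi\|\approx R+h(y)$ for bounded $t$. To keep $\nabla\varphi$ Lipschitz for large $|t|$, we replace $h$ there by a function of curvature $O(1/|t|)$. This replacement must not disclose unexplored parts of $h$. We obtain it from a binary tree whose lower levels are switched off as a scale $\tau\ge1$ grows.

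Fix integers $N\ge2$ and $1\le m\le N$, and a number $\nu\in(0,1]$. The letter $C$ denotes absolute constants. Put
$$\mu=N^{-2},\qquad s_\ell=\max\{(3/2)^\ell,2^\ell/N\}.$$
Then $s_0=1$, $3/2\le s_\ell/s_{\ell-1}\le2$ and $\sum_{\ell=1}^m2^{-\ell}s_\ell\le4$.

Fix nondecreasing $C^\infty$ functions $\gamma$ and $\kappa$ such that:

- $\gamma=0$ on $(-\infty,3]$ and $\gamma=1$ on $[4,\infty)$;
- $\kappa=0$ on $(-\infty,1]$, $\kappa'=10$ on $[3/2,12]$, and $\kappa$ equals a constant $\kappa_\infty$ on $[13,\infty)$.

Let $\chi=1-\gamma$ and
$$\kappa_\nu(b)=\int_{-\infty}^b\kappa'(\lambda+4)\big(\nu+(1-\nu)\gamma(8|\lambda|)\big)d\lambda.$$

A vector of level 0, or *block*, is $(p,v_1,\dots,v_{N-1},q,a,b)$. A vector of level $\ell\ge1$ is $\xi=(\xi',\xi'',z)$, where $z\in R$ and $\xi',\xi''$ have level $\ell-1$. The last coordinates of $\xi',\xi''$ are denoted by $z',z''$. A vector of level $m$ has $2^m$ blocks and $T=2^m(N+4)-1$ coordinates. All coordinates other than the $v_j$ are called *main*.

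Define $D_0=3\kappa_\infty\mu$ and $D_\ell=2D_{\ell-1}+2\kappa_\infty\mu s_\ell$, so that $D_\ell\le11\kappa_\infty2^\ell\mu$. With $s=s_{\ell-1}$, define
$$V_0=-\mu\chi(\tau)\big[\kappa(p+4)+\gamma(q)\kappa(a+4)+\gamma(a)\kappa_\nu(b)\big],$$
$$\begin{aligned}V_\ell(\tau,\xi)={}&A'V_{\ell-1}(\tau,\xi')+A''\big(V_{\ell-1}(\tau,\xi'')-D_{\ell-1}\big)\\&-\mu s_\ell\chi(\tau/s_\ell)\big[\kappa(z'/s)+\gamma(z''/s)\kappa(z/s_\ell+4)\big],\end{aligned}\tag{3.1}$$
where $A'=\chi(\tau/s_\ell)\chi(z'/s)$ and $A''=\chi(\tau/s_\ell)\gamma(z'/s)$.

The *weight* $\omega_i$ of block $i$ is the product of $\chi(\tau)$ and the $m$ factors $A'$ or $A''$ that multiply its copy of $V_0$ in $V_m$. Since $\sum1/s_\ell\le3$, the first and second derivatives of $\omega_i$ are bounded by $C$.

In each block put $v_0=p/\sqrt N$ and $v_N=q/\sqrt N$. Let $L_j\xi$ run through the forms $\pm(v_l-v_{l+1})$, $0\le l<N$, of all blocks, and the negatives of all main coordinates. There are at most $2T$ forms, and their matrix has norm at most 3.

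Let $\zeta=\mu/(2000\sqrt T)$. Define $Q$ by $Q=0$ on $(-\infty,0]$ and $Q''(\lambda)=2\gamma(3+\lambda/\zeta)$. Then
$$0\le Q''\le2,\qquad Q'^2\le4Q,\qquad\sqrt{Q(\lambda)},\ \tfrac12Q'(\lambda)\in[(\lambda-\zeta)_+,\lambda_+].\tag{3.2}$$
Finally, with $\sigma=1+\tau\gamma(\tau)\ge\tau/4$, set
$$S=\Big(\sigma^2+\sum_jQ(L_j\xi-\zeta\sigma)\Big)^{1/2},\qquad H(\tau,\xi)=S+V_m .$$
For $\tau\le3$, neither $H$ nor the weights depend on $\tau$, and we write $H=h(\xi)$. For every $\tau$, direct differentiation gives
$$\partial H/\partial b_i=-10\mu\nu\,\omega_i\gamma(a_i)\quad\text{when }b_i=0.\tag{3.3}$$
Let $\xi^{[k]}=(\xi_1,\dots,\xi_k,0,\dots,0)$.

**Lemma 3.1.**

*(i) $V_\ell$ is nonincreasing in each coordinate of $\xi$, and $-D_\ell\le V_\ell\le0$. In particular $H\ge-D_m$ and $H(1,0)\le1$.*

*(ii) In the variables $(\tau,\xi)$, we have $\|\nabla H\|\le C$ and $\|\nabla^2H\|\le C/\tau$.*

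*(iii) If $|\xi_j|\le\zeta\tau/8$ for all $j\ge k$, then $H(\tau,\xi)=H(\tau,\xi^{[k]})$.*

*(iv) $\xi^T\nabla h(\xi)\ge-Cs_m\sqrt T$.*

**Proof.** (i) Use induction. The derivatives of $A'$ and $A''$ in $z'$ contribute a nonnegative multiple of $V_{\ell-1}(\tau,\xi'')-D_{\ell-1}-V_{\ell-1}(\tau,\xi')\le0$. All other contributions are nonpositive as well.

(ii) We have $A',A''\ge0$ and $A'+A''\le1$. Every factor built from $\chi,\gamma,\kappa$ in (3.1) has $j$th derivatives bounded by $Cs_\ell^{-j}$ for $j=1,2$. Also $|V_{\ell-1}|$, $D_{\ell-1}$ and $\mu s_\ell$ are at most $Cs_\ell/N$. Hence
$$\sup\|\nabla V_\ell\|\le\sup\|\nabla V_{\ell-1}\|+C/N,$$
and all these gradients are bounded by $C$ because $m\le N$. For fixed $\tau$ it follows that
$$\sup_\xi\|\nabla^2V_\ell\|\le\sup_\xi\|\nabla^2V_{\ell-1}\|+C/s_\ell .$$
The left side vanishes if $\tau\ge4s_\ell$. Thus $\|\nabla^2V_m\|\le C\sum_{4s_\ell>\tau}1/s_\ell\le C/\tau$.

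By (3.2), in the variables $(\sigma,\xi)$ we have $\|\nabla S^2\|\le CS$ and $\|\nabla^2S^2\|\le C$. So $\|\nabla S\|\le C$ and $\|\nabla^2S\|\le C/\sigma$. The claim follows because $\sigma'$ is bounded and $\sigma''$ is supported in $[3,4]$.

(iii) A form $L_j$ involving a coordinate beyond $k$ involves only coordinates from $k$ on. It is then at most $\zeta\sigma$ at both points and contributes nothing to $S$.

For $V_\ell$ we use induction, and may assume that $\tau<4s_\ell$ and that $k$ is not the last index. The coordinates from $k$ on are then at most $s_\ell/2$. For $\ell=0$, this gives $\gamma(a)=0$, and also $\gamma(q)=0$ if $a$ lies beyond $k$. For $\ell\ge1$, it gives $\gamma(z''/s)=0$. If $k$ lies in $\xi'$, then also $\gamma(z'/s)=\kappa(z'/s)=0$, and we apply the induction hypothesis to $\xi'$. Otherwise we apply it to $\xi''$.

(iv) We have $\xi^T\nabla_\xi S\ge0$, since $Q'(L_j\xi-\zeta)>0$ only when $L_j\xi>0$. Each $\partial V_m/\partial\xi_j$ is nonpositive and vanishes for $\xi_j\ge13s_m$. Now use $\|\nabla V_m\|\le C$. □

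Call a direction *admissible* if its main entries are nonnegative and its $a$ and $b$ entries agree in every block.

**Lemma 3.2.** *Let $\tau\le3$ and $\xi_T\le5$, and let $B$ be the ball of radius $1/2$ about $\xi$. One of the following holds.*

*(A) Some admissible unit vector $u$ satisfies $u^T\nabla h\le-\mu/20$ on $B$.*

*(B) Some block $i$ has $\omega_i=1$, $a_i>4$ and $|b_i|\le3/2$ on $B$, and $u=(e_{a_i}+e_{b_i})/\sqrt2$ satisfies $u^T\nabla h\le-\nu\mu$ on $B$.*

**Proof.** The function $S_0=(1+\sum_j(L_j\xi)_+^2)^{1/2}$ is convex and 3-Lipschitz. By (3.2),
$$\|\nabla S-\nabla S_0\|\le12\zeta\sqrt{2T}\le\mu/100.$$
For (A) it thus suffices to find an admissible $u\ne0$ with $u^T\nabla(S_0+V_m)\le-\mu\|u\|/15$ on $B$. Note that $u^T\nabla V_m\le0$ for every admissible $u$. Put $r^2=\sum_j(L_j\xi)_+^2$.

Case (i): $r\ge8$. Define $\xi^+$ as follows. In each block, replace $p$ and $q$ by $p^+=\max\{p,q,0\}$, replace each $v_j$ by $p^+/\sqrt N$, and add $\max\{-a,-b,0\}$ to both $a$ and $b$. Replace the remaining coordinates by their positive parts. Then $S_0(\xi^+)=1$, and $u=\xi^+-\xi$ is admissible.

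If a block contributes $r_i^2$ to $r^2$, its values $v_0,\dots,v_N$ differ by at most $\sqrt Nr_i$. So its $p,q$ move by at most $Nr_i$, its $v_j$ by at most $2\sqrt Nr_i$, and its $a,b$ by at most $r_i$. Hence $\|u\|\le3Nr$. For $\tilde\xi\in B$, convexity gives
$$u^T\nabla S_0(\tilde\xi)\le S_0(\tilde\xi+u)-S_0(\tilde\xi)\le4-r\le-\|u\|/(6N),$$
which proves (A).

In the remaining cases $r<8$, so $1\le S_0\le10$ on $B$. We attach to each main coordinate $j$ an admissible direction $u^j$ of norm at most $\sqrt2$. In a block, take $u^a=u^b=e_a+e_b$ and
$$u^p=e_p+\sum_{l=1}^{N-1}\frac{N-l}{N^{3/2}}e_{v_l},\qquad u^q=e_q+\sum_{l=1}^{N-1}\frac{l}{N^{3/2}}e_{v_l}.$$
For the other main coordinates take $u^j=e_j$. Summing the differences $v_l-v_{l+1}$ gives
$$S_0\nabla S_0^Tu^p=\mu(p-q)-(-p)_+,\qquad S_0\nabla S_0^Tu^q=\mu(q-p)-(-q)_+.\tag{3.4}$$
For all other main coordinates, $S_0\nabla S_0^Tu^j\le-(-\xi_j)_+$. A derivative of at most $-\mu/10$ along some $u^j$ throughout $B$ now proves (A).

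Case (ii): some main coordinate is at most $-1$. If it is a $p$ or a $q$, choose the smaller of the two in its block. On $B$, the derivative along its direction is at most $(\mu-1/2)/10\le-\mu/10$.

Case (iii): all main coordinates exceed $-1$. We descend the tree from level $m$, keeping the last coordinate of the current vector at most $5s_\ell$. At a level $\ell\ge1$, apply the first rule that fits.

- If $z''>5s$, then $\partial V_\ell/\partial z=-10\mu$ on $B$, and we stop.
- If $2s\le z'\le5s$, then $\partial V_\ell/\partial z'\le-10\mu$ on $B$, and we stop.
- If $z'<2s$, then $A'=1$ on $B$, and we pass to $\xi'$.
- If $z'>5s$, then $A''=1$ on $B$, and we pass to $\xi''$.

At each stage, $V_m$ equals on $B$ the current $V_\ell$ plus a nonincreasing function of main coordinates. So stopping proves (A). Otherwise we reach a block with weight 1 on $B$ and $b\le5$. There we argue as follows.

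- If $q\le5$ and $p\le7$, the derivative along $u^p$ is at most $9\mu-10\mu$ by (3.4).
- If $q\le5$ and $p>7$, the derivative along $u^q$ is at most $-\mu/10$.
- If $q>5$ and $a\le5$, or if $a>5$ and $b>1$, the derivative along $u^a$ is at most $-10\mu$.
- If $a>5$ and $|b|\le1$, then $\partial V_m/\partial b\le-10\nu\mu$ on $B$. Both $S$ and $V_m$ are nonincreasing in $a$ and $b$, so (B) holds. □

## 4 Lower bounds

The next lemma shows that a certain nonsymmetric field agrees at any $k$ points with a gradient whose Lipschitz constant is $O(k)$.

**Lemma 4.1.** *Let $E(t,p)=(0,-t\chi(|t|)\gamma(p))$ and $k\ge1$. For every set $\mathcal A\subset R^2$ of at most $k$ points there is $P\in C^\infty(R^2)$, vanishing for $p\le11/4$, such that*
$$\nabla P=E\text{ on }\mathcal A,\qquad|P|+\|\nabla P\|\le C,\qquad\|\nabla^2P\|\le Ck.$$

**Proof.** The field $E$ vanishes on $Z=\{|t|\ge4\text{ or }p\le3\}$, and $\|E(x)-E(x')\|\le C_0\min\{\|x-x'\|,1\}$ for an absolute $C_0$. Give a step from $x$ to $x'$ in $Z\cup\mathcal A$, of length $r$, the cost
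$$E(x)^T(x'-x)+8C_0r\min\{kr,1\}.$$

Consider a walk with at most $k+1$ steps and total length $l$ that is closed or starts in $Z$. Subtracting the initial value of $E$ from $E$ does not change the sum of the linear terms. That sum is therefore at least $-C_0l\min\{l,1\}$. The steps of length at least $l/(4k)$ make up at least half of the length, so the other terms sum to at least $C_0l\min\{l,1\}$. Thus the walk has nonnegative cost. Every walk starting in $Z$ splits into such walks, by cutting it at its visits to $Z$ and removing cycles.

Let $P(x)$ be the infimum of the costs of walks from $Z$ to $x$. Then $P$ is finite and vanishes on $Z$, and $P(x')-P(x)$ is at most the cost of the step from $x$ to $x'$. Using this in both directions, we get
$$|P(x')-P(x)-E(x)^T(x'-x)|\le9C_0r\min\{kr,1\}\quad\text{on }Z\cup\mathcal A.\tag{4.1}$$
In particular $P$ is $C$-Lipschitz, and we extend it to $R^2$ with the same constant. Enlarge $Z\cup\mathcal A$ to a closed set $X$ by adding a maximal family of points at distance at least $1/k$ from each other and from $Z\cup\mathcal A$. On $X$, the left side of (4.1) is at most $Ckr^2$.

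We use Whitney's theorem [13, Chapter VI, Theorem 4] in the following form. Suppose that on a closed set $X\subset R^2$ we have $|P|,\|E\|\le M$, that $E$ is $M$-Lipschitz, and that the left side of (4.1) is at most $Mr^2$. Then $P|_X$ has a $C^1$ extension whose gradient is $CM$-Lipschitz and equals $E$ on $X$.

Here $M=Ck$. Every point is within $1/k$ of $X$ and within 4 of $Z$, so the extension and its gradient are bounded by $C$. Finally, mollify it and restore the gradients on $\mathcal A$ by adding affine functions multiplied by fixed, disjointly supported bumps of radius at most $1/8$. These corrections tend to zero in $C^2$ with the mollification radius. They are needed only at points within that radius of $\{p\ge3\}$. □

We now define the systems. Let $x=(t,y)\in R\times R^d$, let $U$ have orthonormal columns $U_1,\dots,U_T\in R^d$, and put
$$\xi=U^Ty,\qquad\tau(x)=\big(1+t^2+Q(\|y\|-\Lambda)\big)^{1/2},$$
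$$W=R+\tau+\eta H(\tau,\xi),\qquad\varphi=tW+\eta\Pi.\tag{4.2}$$
Here either $\Pi=0$, or $\Pi=\sum_i\Pi_i$ with one term for each block,
$$\Pi_i=10\mu\nu\rho_i\Big[t\big(\omega_i-\chi(|t|)\big)\gamma(a_i)b_i+P_i(t,a_i-b_i)\Big].\tag{4.3}$$
Each $P_i$ is any function supplied by Lemma 4.1 with $k=N^2$. The cutoff is $\rho_i=\chi(b_i^2)\chi(16\|\xi_{>i}\|^2)$, where $\xi_{>i}$ lists the coordinates after $b_i$.

On the support of $\Pi_i$ we have $a_i\ge3/4$, $|b_i|\le2$ and $\|\xi_{>i}\|\le1/2$. These supports are therefore disjoint.

**Lemma 4.2.** *There are absolute constants $\nu,\eta,c_2\in(0,1]$ and $C_2\ge2$, and a number $\Lambda_0(N,m)\ge2$, with the following property. Let $R\mu\ge C_2$, $D_m\le R/2$ and $\Lambda\ge\Lambda_0$. Then $F=\nabla\varphi$ is $C^\infty$ and 4-Lipschitz, $\|F(0)\|\le2R$, and $f$ has bounded level sets. Moreover,*
$$\operatorname{dist}(0,\partial_{1/20}f(x))\ge c_2R\mu$$
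*whenever $\xi_T\le\tau(x)$ and either $\Pi\equiv0$ or $\|y\|\le\Lambda-1$.*

**Proof.** Let $e_0$ be the unit vector of the $t$ axis and $w=\tau\nabla\tau$. By (3.2), the Jacobian $Dw$ satisfies $0\preceq Dw\preceq I$, and $\|w\|\le\sqrt{\tau^2-1}\le\|w\|+\zeta$. Also $\nabla^2\tau=(Dw-ww^T/\tau^2)/\tau$ has norm at most $1/\tau$. Put
$$F_0=We_0+\frac t\tau w,\qquad J_0=\nabla^2(t\tau)=\frac{e_0w^T+we_0^T}{\tau}+t\nabla^2\tau .$$
The first and second derivatives of $\Pi$ are bounded by $C$, because the supports are disjoint and $\mu N^2=1$. Lemma 3.1(ii) then gives $\|F-F_0\|\le C\eta\tau$ and $\|J-J_0\|\le C\eta$. We fix $\eta$ so that $C\eta\le1/100$.

Since $\|J_0\|\le3$ and $W\ge R/2+\tau$, we obtain
$$\|J\|\le4,\qquad\|\nabla f\|\le7W,\qquad\|\nabla f-J_0F_0\|\le W/10.\tag{4.4}$$
Also $\|F(0)\|=W(0)\le R+2$. The level sets are bounded because $e_0^TF\ge0.99\tau$.

Let $B$ be the ball of radius $1/20$ about $x$. It remains to find a single direction along which $f$ has a large slope throughout $B$.

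Case (i): $\|w(x)\|\ge2$. At every point,
$$e_0^TJ_0w=\frac{\|w\|^2+2t^2-t^2\|w\|^2/\tau^2}{\tau}\ge\frac{\|w\|^2}{\tau},$$
$$t\,w^TJ_0w=\frac{t^2}{\tau}\Big(2\|w\|^2+w^T(Dw)w-\frac{\|w\|^4}{\tau^2}\Big)\ge0.$$
On $B$ we have $\tau\le2\|w\|$, so (4.4) gives $w^T\nabla f\ge0.4W\|w\|$. As $w$ is 1-Lipschitz, for $\tilde x\in B$ we get
$$w(x)^T\nabla f(\tilde x)\ge W(\tilde x)\big(0.4\|w(x)\|-0.37\big)\ge\frac R{10}\|w(x)\|.$$

Case (ii): $\|w(x)\|<2$. Then $|t|\le\tau<3$ on $B$, and there
$$\partial_t\varphi=R+\tau+t^2/\tau+\eta\big(h(\xi)+\partial_t\Pi\big),$$
where $\Pi$ depends only on $(t,\xi)$. Take $u$ from Lemma 3.2. We claim that
$$\partial_u(h+\partial_t\Pi)\le-\nu\mu\quad\text{on }B.\tag{4.5}$$

In alternative (A), moving along $u$ preserves every $a_i-b_i$. Hence no second derivative of $P_i$ occurs in $\partial_u\partial_t\Pi$, and $|\partial_u\partial_t\Pi|\le C\nu\mu$. We fix $\nu$ with $(C+1)\nu\le1/20$, which gives (4.5).

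In alternative (B), we have $\partial_u\Pi=0$ on $B$. Indeed, $\rho_j=0$ for $j<i$. For $j>i$, the term $\Pi_j$ does not involve $a_i$, and it involves $b_i$ only through $\omega_j$, which is constant in $b_i<3$. In $\Pi_i$ the first summand vanishes and $\chi(b_i^2)=1$. So (4.5) holds again.

If $\|y\|\le\Lambda-1$, let $v=Uu$. Then $\tau$ does not depend on $y$ in $B$, and $\partial_v\partial_t\varphi\le-\eta\nu\mu$.

Otherwise $\Pi\equiv0$, and we let $v=Uu-2y/\|y\|$. At $(\tilde t,\tilde y)\in B$, the $y$-gradient of $\tau+t^2/\tau$ is a nonnegative multiple of $\tilde y$, and $\tilde y^Tv\le0$. By Lemma 3.1(ii) and (iv), the extra term in $v$ raises the derivative of $h$ by at most $Cs_m\sqrt T/(\Lambda-1)$. This is at most $\nu\mu/2$ when $\Lambda_0$ is large.

In both situations $\|v\|\le3$ and $\partial_v\partial_t\varphi\le-\eta\nu\mu/2$ on $B$. Since $\|F-We_0\|\le4$ there,
$$\partial_vf\le W\partial_v\partial_t\varphi+48\le-\eta\nu R\mu/4+48 .$$
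The lemma follows with $C_2=384/(\eta\nu)$ and $c_2=\eta\nu/24$. □

Given $\delta,\varepsilon$ satisfying (1.3), choose
$$R=\frac1{10\delta},\qquad N=\lfloor c_1\varepsilon^{-1/2}\rfloor,$$
and let $m$ be the largest integer with $11\kappa_\infty2^m\mu\le R/2$. For a small absolute $c_1$ we have $R\mu\ge1/(10c_1^2)\ge C_2$ and $c_2\mu/8>\varepsilon$. If $c$ in (1.3) is then small enough, we also have $N\ge2$ and $1\le m\le2\log_2(1/\delta)\le N$. Since $2^m$ has order $RN^2$,
$$T=\Theta(\delta^{-1}\varepsilon^{-3/2}),\qquad2^mN^2=\Theta(\delta^{-1}\varepsilon^{-2}).\tag{4.6}$$

The map $\hat F(x)=F(Rx/2)/(2R)$ satisfies Assumption 1 with $x_0=0$. This scaling turns the radius $1/20$ into $\delta$ and divides $\nabla f$ by $8R$. The points covered by Lemma 4.2 thus correspond to points that are not $(\delta,\varepsilon)$-stationary for $\hat F$, and we may argue with $F$ itself. Below, the output of a method counts as one of its queries.

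**Theorem 4.1.** *There are absolute constants $c,c'>0$ such that the following holds under (1.3), in a dimension $n=O(\delta^{-1}\varepsilon^{-2})$. For every deterministic method that uses only values of $F$, there is a $C^\infty$ system with bounded level sets, satisfying Assumption 1, on which none of the first $c'\delta^{-1}\varepsilon^{-2}$ queries is $(\delta,\varepsilon)$-stationary.*

**Proof.** We use (4.2) and (4.3) with $d=T+2^mN^2$, and choose $U$, the $P_i$ and $\Lambda$ while the method runs. At the end we will take $\Lambda\ge\Lambda_0$ so large that all queries have $\|y\|\le\Lambda-1$. We may therefore answer with $\tau=\sqrt{1+t^2}$.

Divide the queries into $2^m$ phases of $N^2$ queries each. Let $n_i$ be the index of the coordinate $a_i$.

- Before phase $i$, choose the missing columns up to $U_{n_i}$, orthonormal and orthogonal to the $y$-parts of all earlier queries.
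- After phase $i$, choose $P_i$ by Lemma 4.1 for the pairs $(t,a_i)$ of the queries of that phase.
- After the last phase, choose the remaining columns in the same way as the others.

Each query of phase $i$ then has $\xi_j=0$ for all $j>n_i$. We must show that the final value of $F$ at such a query is determined by the choices made before it.

For $j>i$, the term $\Pi_j$ vanishes near the query because $a_j=0$. For $j<i$, the term $\Pi_j$ is a known function of $(t,\xi)$. Its derivatives in the coordinates beyond $n_i$ vanish at the query, since $\rho_j$ is even in them and $\omega_j$ is locally constant in them. By Lemma 3.1(iii), the derivatives of $H$ in the coordinates after $b_i$ vanish too.

Finally, $\rho_i=1$ near the query, $b_i=0$, and $\nabla P_i$ will equal $E$ at $(t,a_i)$. The only possibly nonzero derivatives of $\Pi_i$ are thus
$$\frac{\partial\Pi_i}{\partial a_i}=-10\mu\nu\,t\chi(|t|)\gamma(a_i),\qquad\frac{\partial\Pi_i}{\partial b_i}=10\mu\nu\,t\omega_i\gamma(a_i).$$
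By (3.3), the second cancels $t\,\partial H/\partial b_i$. Hence $F$ at the query depends only on $U_1,\dots,U_{n_i}$ and $P_1,\dots,P_{i-1}$, and all answers are consistent with the final system.

All $2^mN^2$ queries have $\xi_T=0$. Lemma 4.2 and (4.6) give the result. □

**Theorem 4.2.** *There are absolute constants $c,c'>0$ such that the following holds under (1.3), in all sufficiently large dimensions. Consider any randomized method that receives $\varphi$ and all its derivatives at each query. There is a $C^\infty$ system with bounded level sets, satisfying Assumption 1, on which with probability at least $3/4$ none of the first $c'\delta^{-1}\varepsilon^{-3/2}$ queries is $(\delta,\varepsilon)$-stationary.*

**Proof.** Use (4.2) with $\Pi=0$, $\Lambda=\Lambda_0$ and uniformly random $U$. Let $\varphi^{[k]}$ be obtained from $\varphi$ by replacing $\xi$ with $\xi^{[k]}$. Consider an auxiliary run in which the $k$th query $x_k=(t_k,y_k)$ is answered from $\varphi^{[k]}$.

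In this run, $x_k$ depends only on the random seed and $U_1,\dots,U_{k-1}$. Given these, each $U_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. Also $\|y_k\|\le(\Lambda+2)\tau(x_k)$ by (3.2). Chebyshev's inequality gives
$$\mathbb P\big(|U_j^Ty_k|\ge\zeta\tau(x_k)/8\big)\le\frac{64(\Lambda+2)^2}{\zeta^2(d-T)}.$$

For large $d$, with probability at least $3/4$ none of these events occurs for $1\le k\le j\le T$. Lemma 3.1(iii) then shows that $\varphi=\varphi^{[k]}$ near $x_k$. By induction, the true and auxiliary runs have the same first $T$ queries, and each of them has $\xi_T\le\tau$. Apply Lemma 4.2 and (4.6). Averaging over $U$ yields one fixed system. □

**Remark.** Theorems 4.1 and 4.2 match Theorems 2.1 and 2.2 up to absolute constants throughout (1.3). For $\delta=\varepsilon$, the optimal orders are $\varepsilon^{-3}$ and $\varepsilon^{-5/2}$. The hard systems satisfy all hypotheses of [20], with a Lipschitz constant for $J$ that depends on the system. We have not determined the optimal orders outside (1.3) or in a fixed dimension.
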